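# THE EXACT SIZE OF ANTISYMMETRIC GELU NETWORKS, AND THE LIMITS OF WEIGHT TYING IN DEPTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine, for all sufficiently large $n$, the exact number of neurons that a GELU, SiLU, Tanh, Sigmoid or Exp network needs in order to compute a nonzero antisymmetric function of $n$ inputs. The depth, the real weights and the skip connections are unrestricted, and no weight tying is assumed. For GELU and SiLU the number is $2^n-2n-2$ when $4$ divides $n$. Every optimal network with these two activations is exotic, since layerwise equivariance costs at least $\binom{n}{\lceil n/2\rceil}$ additional neurons. In contrast, $n^2-n-2$ neurons suffice for Softplus, whose shallow weight-tying constraints are the same as those of GELU. For ReLU, ELU and SELU, two hidden layers of polynomial size suffice. Weight-tied networks with these four activations still need at least $2^n-2n-2$ neurons, so for them the known classification of equivariant shallow networks has no deep analogue with subexponential overhead.

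---

An equivariant function can be obtained by tying the weights of a network, and for shallow networks there is essentially no other way. Anonymous (2026), extending Agrawal & Ostrowski (2022), proved this for nine common activations: once redundant neurons are removed, the group permutes the neurons up to the intrinsic symmetries of the activation. For GELU, plain permutations give the familiar *layerwise* networks, and signed permutations give *exotic* ones. That work leaves deep networks open. We measure how far its conclusion extends, and what it costs, on the symmetry of fermionic wave functions.

**Definition 0.1.** A *network* of *size* $N$ with activation $\sigma$ is a list of functions $u_1,\dots,u_N$ of an input $x$, called *pre-activations*, together with an output $f$. Each $u_i$ is an affine function of $x,\sigma(u_1),\dots,\sigma(u_{i-1})$, and $f$ is an affine function of $x,\sigma(u_1),\dots,\sigma(u_N)$.

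This covers multilayer perceptrons of any depth, with or without skip connections.

**Definition 0.2.** Fix $d\ge1$. The group $S_n$ acts on functions $(\mathbb R^d)^n\to\mathbb R$ by $(gf)(x)=f(x_{g(1)},\dots,x_{g(n)})$. We call $f$ *antisymmetric* if $gf=\operatorname{sgn}(g)f$ for all $g$. An *antisymmetric network* is a network whose output is antisymmetric and not identically zero.

All constructions below are written for $d=1$. For larger $d$, apply them to the first coordinates.

**Example 0.3 (A small Softplus network).** Let $\sigma=\mathrm{Softplus}$ and put $a\boxplus b=\sigma(a+b)-\sigma(a-b)-b$. This is the box-plus operation of coding theory (Hagenauer et al., 1996). Since
$$a\boxplus b=\log\frac{\cosh((a+b)/2)}{\cosh((a-b)/2)},\qquad\text{we have}\qquad \tanh\frac{a\boxplus b}{2}=\tanh\frac a2\,\tanh\frac b2 .$$
Combining the $\binom n2$ differences $x_j-x_i$ along a binary tree takes $n^2-n-2$ neurons and gives the antisymmetric function
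$$2\operatorname{artanh}\prod_{i<j}\tanh\frac{x_j-x_i}{2}.$$
With ReLU, $a\boxplus b=\operatorname{sign}(ab)\min(|a|,|b|)$, and the same network computes the signed minimum gap used by Dym et al. (2025).

The shallow theory gives Softplus and GELU the same weight-tying equations. Our main result shows that nothing resembling Example 0.3 exists for GELU.

**Theorem 0.4.** *There is an absolute constant $n_0$ such that, for all $n\ge n_0$ and $d\geq 1$, the minimum size of an antisymmetric network is given by Table 1.*

Table 1: Minimum number of neurons for $n\ge n_0$, with $b_n=\binom n{\lceil n/2\rceil}$. Only the second row restricts the weights, by requiring permutation representations on the hidden layers and equivariant affine maps between them.

| Activation | $n\equiv0\pmod4$ | $n\equiv2\pmod4$ | $n$ odd |
|---|---|---|---|
| GELU, SiLU | $2^n-2n-2$ | $2^n-2$ | $2^n+2b_n-2n-2$ |
| GELU, SiLU, layerwise | $2^n+b_n-2n-2$ | $2^n+b_n-2$ | $2^n+4b_n-2n-2$ |
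| Exp | $2^n+b_n-2n-2$ | $2^n+b_n-2$ | $2^n+4b_n-2n-2$ |
| Tanh, Sigmoid | $2^{n-1}+\frac32b_n-n-1$ | $2^{n-1}+\frac32b_n-n-1$ | $2^{n-1}+4b_n-n-1$ |

The closest earlier lower bounds restrict the form of the model. Maron et al. (2019) showed that tensor networks for the alternating group $A_n$ need tensors of order about $n/2$ to be universal. Wang et al. (2025) proved a rank bound of order $2^n/\sqrt n$ for antisymmetric sums of tensor products, and Zweig & Bruna (2022) separated two determinant ansätze. Dawar & Wilsenach (2021) proved a $2^{\Omega(n)}$ bound for $A_n\times A_n$-symmetric circuits computing the determinant. We borrow from the theory of symmetric circuits (Anderson & Dawar, 2017) the idea that a gate with a small orbit is fixed by a large alternating group. An exact count requires following these stabilizers beyond index $\binom n{\lfloor n/2\rfloor}$, where the usual support theorems end.

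The passage from identifiability to weight tying is the adjunction argument of Marchetti et al. (2024) and Shahverdi et al. (2026). For deep Tanh networks, identifiability is due to Fefferman (1994) under genericity assumptions and to Vlačić & Bölcskei (2021) in general. We need a version for five activations, and include a proof by the methods of Ax (1971).

Section 1 shows that, for the activations in Table 1, an antisymmetric network can be pruned to a tied one. Section 2 counts the neurons of tied networks and attains the count. Section 3 treats the remaining four activations.

## 1 WEIGHT TYING IN DEEP NEURAL NETWORKS

The main text gives the statements and the ideas behind them. Complete proofs are in Appendices A and B. From now on $n$ is sufficiently large and $\sigma$ is one of the activations in Table 2.

Table 2: Centered activations $\tilde\sigma$ and intrinsic symmetries, from Anonymous (2026).

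| $\sigma$ | $\tilde\sigma(t)$ | $u\sim u'$ means |
|---|---|---|
| GELU, SiLU, Softplus | $\sigma(t)-t/2$, even | $u'=\pm u$ |
| ReLU | $\sigma(t)-t/2$, even | $u'=\alpha u$ with $\alpha\ne0$ |
| Tanh, Sigmoid | $\sigma(t)-\sigma(0)$, odd | $u'=\pm u$ |
| Exp | $\sigma(t)$ | $u'-u$ is constant |
| ELU, SELU | $\sigma(t)$ | $u'=u$ |

If $u\sim u'$, then $\tilde\sigma(u')$ is a nonzero multiple of $\tilde\sigma(u)$. Replacing $\sigma$ by $\tilde\sigma$ in Definition 0.1 gives the same networks, so we call $\tilde\sigma(u)$ the *output* of the neuron $u$. Theorem 1.8 and Proposition 1.6 of Anonymous (2026) state that $\sigma$ and $\tilde\sigma$ are *uncoupling*: they send nonconstant, pairwise inequivalent affine functions to functions that are linearly independent modulo affine functions.

**Definition 1.1.** A network is *tied* if for every $g\in S_n$ and every $i$ there is a $j$ with $gu_i\sim u_j$. It is *strictly tied* if one can always take $gu_i=u_j$.

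The shallow weight-tying equations of Anonymous (2026, Theorem 2.1) imply that a network is tied, whether they are layerwise or exotic. The same holds for any deep version in which $S_n$ acts on the neurons through permutations and intrinsic symmetries. Layerwise networks with permutation representations are strictly tied.

**Definition 1.2.** Let $\mathcal F$ be the space of functions computed by networks with activation $\sigma$. We call $\sigma$ *deeply uncoupling* if, in every input dimension, $\tilde\sigma$ sends nonconstant, pairwise inequivalent elements of $\mathcal F$ to functions that are linearly independent modulo affine functions.

**Proposition 1.3.** *GELU, SiLU, Tanh, Sigmoid and Exp are deeply uncoupling.*

**Proposition 1.4.** *If $\sigma$ is deeply uncoupling, every antisymmetric network can be turned into a tied network with the same output by deleting and merging neurons.*

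## 2 THE SIZE OF ANTISYMMETRIC NEURAL NETWORKS

Put $p=\lceil n/2\rceil$. Let $\Pi_n$ be the number of partitions of $[n]$ into two parts of sizes $p$ and $n-p$. Thus $\Pi_n=b_n$ for odd $n$ and $\Pi_n=b_n/2$ for even $n$. Further, put
$$L_n=\sum_{k=2}^{p-1}\binom nk,\qquad r_n=\begin{cases}2n&n\equiv2\pmod 4,\\0&\text{otherwise.}\end{cases}$$

### 2.1 A Lower Bound for Tied Networks

**Theorem 2.1.** *For large $n$, a tied antisymmetric network has size at least*

1. *$2L_n+2\Pi_n+r_n$ if $\tilde\sigma$ is even,*
2. *$L_n+4\Pi_n$ if $\tilde\sigma$ is odd,*
3. *$2L_n+4\Pi_n+r_n$ if the network is strictly tied, or if $\sigma$ is Exp, ELU or SELU.*

An affine function can be antisymmetric in only two variables, while the output is antisymmetric in all $n$. For each $k$, some orbit of neurons must therefore carry the network from $k$ variables to more than $k$. When $k<p$, this step costs $2\binom nk$ neurons, or half as many for odd $\tilde\sigma$, and taking several steps at once saves nothing. This accounts for $L_n$.

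At $k=p$, the cheapest continuation is to join two antisymmetric halves, which accounts for $\Pi_n$. When $n\equiv2\pmod4$, exchanging the halves is an odd permutation. Unless $\tilde\sigma$ is odd, a further orbit is then needed, which accounts for $r_n$.

### 2.2 Optimal Networks

Let $\phi=\tilde\sigma$ for Tanh and Sigmoid, and let $\phi(t)=\tilde\sigma(1+t)-\tilde\sigma(1-t)$ otherwise. For sets listed in increasing order, define
$$D_{\{i,j\}}=x_j-x_i,\qquad D_{\{t_0,\dots,t_k\}}=\sum_{a=0}^k(-1)^a\,\phi\big(D_{\{t_0,\dots,t_k\}\setminus \{t_a\}}\big)\quad(k\ge2).\tag{1}$$
This alternates the simplicial coboundary with an odd nonlinearity, a pattern familiar from simplicial networks (Bodnar et al., 2021). Computing all $D_S$ with $|S|\le p$ takes $L_n$ neurons for Tanh and Sigmoid, and $2L_n$ otherwise.

**Example 2.2.** For GELU and $4\mid n$, an optimal network computes
$$\sum_{|S|=p,\ 1\in S}\varepsilon(S)\big[\tilde\sigma(D_S+D_{\bar S})-\tilde\sigma(D_S-D_{\bar S})\big].$$
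Here $\bar S$ is the complement of $S$, and $\varepsilon(S)$ is the sign of the permutation that lists $S$ and then $\bar S$. The last hidden layer is exotic: a transposition in $S$ together with one in $\bar S$ negates both pre-activations.

**Theorem 2.3.** *For large $n$, bound 1 of Theorem 2.1 is attained for GELU and SiLU, and bound 2 for Tanh and Sigmoid. Bound 3 is attained by layerwise networks for GELU, SiLU and Exp.*

Theorem 0.4 follows from Propositions 1.3 and 1.4 and Theorems 2.1 and 2.3, because $2L_n=2^n-2n-2$ for odd $n$ and $2L_n=2^n-b_n-2n-2$ for even $n$.

A GELU or SiLU network of minimum size cannot be pruned, so it is tied. By bound 3, no choice of signs for its pre-activations makes it strictly tied. In this sense every optimal network is exotic.

## 3 SMALL NETWORKS WITHOUT WEIGHT TYING

Example 0.3 has logarithmic depth. For three activations, weight tying already fails with two hidden layers.

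**Theorem 3.1.** *For ReLU, ELU and SELU, there is an antisymmetric network with two hidden layers, no skip connections and $O(n^6)$ neurons.*

The first layer counts the inversions of the input and detects near ties. The second layer converts the count into a sign by polynomial interpolation. Near a tie, where the count is unreliable, all second-layer neurons enter their linear range and cancel exactly.

Combining Example 0.3 with Theorems 2.1 and 3.1 gives the following.

**Corollary 3.2.** *For Softplus, ReLU, ELU and SELU, and all large $n$, some antisymmetric function has a network of size polynomial in $n$, although every tied network computing it, of any depth, has at least $2^n-2n-2$ neurons.*

Thus weight tying of antisymmetric networks extends to every depth at no cost for five of the nine activations, and fails by an exponential factor for the other four.

**Remark 3.3.** Anonymous (2026) asks when approximately equivariant networks are close to tied ones. As $K\to\infty$, $\mathrm{GELU}(Kt)/K$ converges uniformly to ReLU. Hence GELU networks of size $n^2-n-2$ converge uniformly to the nonzero antisymmetric ReLU function of Example 0.3. Yet zero is the only antisymmetric function with a GELU network of size below $2^n-2n-2$. A stability theorem for deep networks therefore needs a further hypothesis, such as bounded weights.

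## 4 CONCLUSION, LIMITATIONS, & OUTLOOK

Antisymmetry separates activations that the shallow theory treats alike. It costs GELU and SiLU $(1+o(1))2^n$ neurons, and it costs Softplus fewer than $n^2$. It also gives a problem for which exotic constraints are necessary for optimality, with a saving that is known exactly.

The lower bounds concern exact antisymmetry, as they must by Remark 3.3, and they do not cover product or determinant layers. GELU means $t\Phi(t)$, with $\Phi$ the normal distribution function, and not its tanh approximation. We have not computed $n_0$. Our optimal networks may use skip connections, so the minima without them could be larger. It also remains open whether Softplus admits antisymmetric networks of polynomial size and constant depth.

## A PROOFS OF THE SIZE BOUNDS

### A.1 Subgroups of Small Index

We use three standard facts (Dixon & Mortimer, 1996). For $m\ge5$, a subgroup of $S_m$ that does not contain $A_m$ has index at least $m$. For $m\ge 5$, a proper subgroup of $A_m$ has index at least $m$ in $A_m$. If two sets $B,C$ of size at least $3$ intersect, then $A_B$ and $A_C$ generate $A_{B\cup C}$.

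A *block* of a permutation group $K$ is a maximal set $B$ with $|B|\ge3$ and $A_B\le K$. Blocks are disjoint, and $K$ permutes them.

**Lemma A.1.** *Let $n$ be large, $X\subseteq[n]$ and $k\ge n/3$. If $K\le S_X$ has no block larger than $k$, then $|K|\le(1.01k/e)^{|X|}$.*

*Proof.* Let $Z$ be the set of points of $X$ in no block. The group $K_0=K\cap S_Z$ contains no 3-cycle, and we bound it by Bochert's classical argument.

Take a smallest $\Delta\subseteq Z$ whose pointwise stabilizer in $K_0$ is trivial, and suppose $|\Delta|>|Z|/2$. Then some $g\ne1$ in $K_0$ fixes $Z\setminus\Delta$ pointwise. Let $i$ be a point moved by $g$. Some $g'\neq 1$ in $K_0$ fixes $\Delta\setminus\{i\}$ pointwise, and it must move $i$. The supports of $g$ and $g'$ meet only in $i$, so their commutator is a 3-cycle, a contradiction. Hence $|K_0|\le n^{|Z|/2}$.

If there are $m_j$ blocks of size $j$, then
$$|K/K_0|\le\prod_j (j!)^{m_j}m_j!\le\prod_j\big((j-1)!\,n\big)^{m_j}.$$
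Since $(j-1)!\le e(j/e)^j$, each point of such a block contributes a factor of at most $(j/e)(en)^{1/j}$. This is convex in $j$, and it is at most $1.01k/e$ at both $j=3$ and $j=k$. Each point of $Z$ contributes $\sqrt n\le k/e$. □

**Lemma A.2.** *For large $n$, a group $P\le S_n$ of index at most $2^{n+1}$ has a block larger than $n/2$, or two blocks of size $n/2$.*

*Proof.* If no block is larger than $0.49n$, then Lemma A.1 and $n!\ge(n/e)^n$ give index at least $2.02^n$. So a largest block $B$ has size $a>0.49n$. Assume $a\le n/2$, and put $m=n-a$ and $K=P\cap S_{\bar B}$. At most two blocks have size $a$, so
$$[S_n:P]\ge\tfrac12\tbinom na[S_{\bar B}:K].$$
If $K$ has no block larger than $0.9m$, Lemma A.1 gives $[S_{\bar B}:K]\ge1.1^m$. Since $\binom na\ge2^{0.999n}$, the index is then too large.

Thus $K$ has a block of size $b>0.9m$, which it preserves, and $b\le a$. With $c=n-a-b\le b$, the index is at least $n!/(2\,a!\,b!\,c!)$. If $c\ge1$, move units from $c$ to $a$ and $b$ until $(a,b,c)=(n-p,\,p-1,\,1)$. This does not decrease $a!\,b!\,c!$, so the index is at least $pb_n/2>2^{n+1}$. Therefore $c=0$ and $a=b=n/2$. □

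### A.2 Proof of Theorem 2.1

We call the three cases of the theorem *even*, *odd* and *strict*. We may assume that the size is at most $2^{n+1}$. Delete constant neurons and merge equivalent ones, keeping the earliest. When proving bound 3 for a strictly tied network, merge only equal ones. Then $S_n$ acts on the set of neurons.

For a neuron $v$, write $u_v$ for its pre-activation, $h_v$ for its output and $P_v$ for its stabilizer. Every $g\in P_v$ has finite order, so $gu_v=\pm u_v$ by Table 2. In the strict case the sign is $+$. In all cases, squares in $P_v$ fix $u_v$, and in particular so do the 3-cycles in $P_v$.

Let $H_v$ be the stabilizer of the function $u_v$ in the odd case, and let $H_v=P_v$ otherwise. Then $H_v$ fixes $h_v$, has index at most $2$ in $P_v$, and has the same blocks. Call a block $B$ *symmetric* if $S_B\le H_v$ and *chiral* otherwise. Let $\kappa(v)$ be the largest size of a chiral block, or $2$ if there is none.

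For $Y\le S_n$ put $\mathcal A_Y=\sum_{g\in Y}\operatorname{sgn}(g)g$. We repeatedly use that
$$gF=-\operatorname{sgn}(g)F\ \text{ for some }g\in Y\quad\Longrightarrow\quad\mathcal A_YF=0.\tag{2}$$
Let $\omega(F)$ be the largest $|C|$ with $\mathcal A_{S_C}F\ne0$, and let $\omega(0)=0$. Linear combinations do not increase the maximum of $\omega$. By (2), a function fixed by $S_B$ has $\omega\le n-|B|+1$. In particular, affine functions have $\omega\le2$.

For $2\le k\le n-1$, say that $v$ *covers* $k$ if $\kappa(v)\le k<\omega(h_v)$. This depends only on the orbit of $v$. Let $v_k$ be the first neuron with $\omega(h_{v_k})>k$. It exists because the output $f$ has $\omega(f)=n$.

**Lemma A.3.** *Every neuron $v$ with $\kappa(v)>k$ comes strictly after $v_k$. In particular, $v_k$ covers $k$.*

*Proof.* Let $B$ be a chiral block of $v$ with $|B|>k$. Then $u_v$ is fixed by $A_B$ but not by $S_B$, so $\mathcal A_{S_B}u_v\ne0$. Hence some earlier output has $\omega>k$. □

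By Lemma A.2, every neuron has one of three types.

- **Type I** has a symmetric block larger than $n/2$. Then $\omega(h_v)\le p$, so it covers only values $k<p$.
- **Type II** has a chiral block of size at least $p$. It covers only values $k\ge p$.
- **Type III** has two symmetric blocks of size $n/2$. Then $\omega(h_v)\le2$, so it covers nothing.

The theorem is the sum of the next two lemmas.

**Lemma A.4.** *There are at least $2L_n$ neurons of type I in the even and strict cases, and at least $L_n$ in the odd case.*

*Proof.* Each $k\in[2,p-1]$ is covered by an orbit of type I. It therefore suffices to show, for each $v$ of type I, that
$$[S_n:H_v]\ge2\sum_{k\text{ covered by }v}\binom nk.\tag{3}$$
Let $B$ be the large symmetric block and $m=|\bar B|<n/2$. Then $H_v=S_B\times K$ with $K\le S_{\bar B}$, the index is $\binom nm[S_{\bar B}:K]$, and only values $k\le m$ are covered.

If $K=S_{\bar B}$, then $\omega(h_v)\le2$ and nothing is covered. If $K=A_{\bar B}$ with $m\ge2$, then $\kappa(v)=m$ and the index is $2\binom nm$, so (3) holds.

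Otherwise $[S_{\bar B}:K]\ge3$. Put $R_m=\sum_{k\le m}\binom nk/\binom nm$. For $m\le n/5$, comparison with a geometric series gives $R_m\le4/3$, and (3) follows. For $m>n/5$ we have $[S_{\bar B}:K]\ge m$. Since $R_m$ increases with $m$, we also have $R_m\le2^n/b_n=O(\sqrt n)$, and (3) follows again. □

**Lemma A.5.** *Let $c=2$ in the even case and $c=4$ otherwise. There are at least $c\Pi_n$ neurons of type II, and at least $c\Pi_n+r_n$ in the even and strict cases.*

*Proof.* Both bounds are at most $cb_n$, so we may assume that there are at most $cb_n$ neurons of type II.

*Step 1: nearly balanced neurons.* Let $v$ have type II, with a chiral block $B$ of size $\kappa(v)\le p+4$. Its orbit has at least $b_n/2$ elements if $|B|=n/2$, and at least $\binom n{|B|}=(1-o(1))b_n$ otherwise. Moreover,
$$A_B\times A_{\bar B}\le P_v.\tag{4}$$
For $|B|=n/2$ this is Lemma A.2. For $|B|>n/2$, failure of (4) would give an orbit of size at least $|\bar B|\binom n{|B|}>4b_n$.

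*Step 2: doubly alternating functions.* Write $Y_C=S_C\times S_{\bar C}$. Call $F$ *doubly alternating* if $\mathcal A_{Y_C}F\ne0$ for some $C\subseteq[n]$. The functions that are not doubly alternating form a vector space. By (2), it contains every function fixed by the symmetric group on some three points, and hence all affine functions.

Let $|B|\ge|\bar B|\ge3$, and choose transpositions $\tau\in S_B$ and $\tau'\in S_{\bar B}$. Suppose that $F$ is fixed by $A_B\times A_{\bar B}$ and that $\mathcal A_{Y_B}F=0$. Decomposing $F$ by the eigenvalues of $\tau$ and $\tau'$ gives
$$F=F_{++}+F_{+-}+F_{-+}.\tag{5}$$
Each summand is fixed by $S_B$ or by $S_{\bar B}$. Thus $F$ is not doubly alternating, and $\omega(F)\le|B|+1$.

*Step 3: the first doubly alternating neuron.* Since $f$ is doubly alternating, there is a first neuron $w$ whose output is doubly alternating. Its pre-activation is not.

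We claim that $\kappa(w)\le p+4$. Otherwise $v_p,\dots,v_{p+4}$ precede $w$ by Lemma A.3. For each of these neurons, (4) and (5) give
$$\kappa(v_k)\le k<\omega(h_{v_k})\le\kappa(v_k)+1,$$
so $\kappa(v_k)=k$. They therefore lie in five different orbits, of total size at least $(4.5-o(1))b_n$. This contradicts our assumption.

*Step 4: its stabilizer.* Let $B$ be a chiral block of $w$ of size $\kappa(w)$. Abbreviate $Y=Y_B$, $u=u_w$, $h=h_w$ and $P=P_w$. By (4) and Step 2, we have $\mathcal A_Yh\ne0$, while $u$ has the form (5).

By (2), neither $\tau$ nor $\tau'$ fixes $h$, so neither fixes $u$. Hence $u_{+-}$ and $u_{-+}$ are both nonzero. It follows that $\tau,\tau'\notin P$, and that the stabilizer of $u$ in $Y$ is exactly $A_B\times A_{\bar B}$.

If $\tau\tau'\in P$, then it negates $u$. This cannot happen in the strict case. In the odd case it would negate $h$, contrary to (2). Consequently,
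$$[Y:P\cap Y]\ge c.$$
If $|B|>p$, the orbit of $w$ has at least $(c-o(1))b_n$ elements, and the different orbit of $v_p$ has at least $b_n/2$. This is too many. So $|B|=p$, the group $P$ preserves the partition $\{B,\bar B\}$, and the orbit of $w$ has at least $c\Pi_n$ elements.

*Step 5: parity.* Let $n\equiv2\pmod4$, in the even or strict case. If $P\le Y$, the orbit of $w$ has at least $2c\Pi_n\ge c\Pi_n+2n$ elements.

Otherwise some $s\in P$ exchanges $B$ and $\bar B$. Its square fixes $u$, so $s^2\in A_B\times A_{\bar B}$. The permutations $s$ and $s^2|_B$ have equally many cycles, which gives
$$\operatorname{sgn}(s)=(-1)^p\operatorname{sgn}(s^2|_B)=-1.$$
Since $s$ fixes $h$, we get $\omega(h)<n$. Thus $v_{n-1}$ lies in another orbit of type II. Its stabilizer is contained in $A_n$ by (2), and differs from $A_n$ because $\kappa(v_{n-1})<n$. This orbit has at least $2n$ elements. □

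### A.3 Proof of Theorem 2.3

The five activations are deeply uncoupling by Proposition 1.3. Let $u\in\mathcal F$ be nonconstant, and put $h=\tilde\sigma(u)$ and $P=\{g:gu\sim u\}$. Then
$$gh=\operatorname{sgn}(g)h\ \text{ for all }g\in P\cap S_C\quad\Longrightarrow\quad\mathcal A_{S_C}h\ne0.\tag{6}$$
Indeed, terms in the same left coset of $P\cap S_C$ agree, and different cosets give linearly independent terms.

*The chain.* Since $\phi$ is odd, induction in (1) shows that $D_S$ is an antisymmetric function of the variables in $S$ alone, and that $gD_S=\pm D_{gS}$.

Suppose that the $D_S$ with $|S|=k$ are nonzero. Each then depends on all of its variables and vanishes at the origin. The pre-activations $1\pm D_S$, or $D_S$ for odd $\tilde\sigma$, are therefore nonconstant and pairwise inequivalent. Deep uncoupling gives $D_T\ne0$ for $|T|=k+1$.

*Joining the halves.* Let $B=[p]$ and $Y=S_B\times S_{\bar B}$. For even $n$, let $s$ be the involution exchanging $i$ and $i+p$ for all $i\le p$. Its sign is $(-1)^p$. Choose $u$ as follows, and let $P$ be as in (6).

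| Case | $u$ | $P\cap Y$ | $su$ |
|---|---|---|---|
| bound 1 | $D_B+D_{\bar B}$ | $Y\cap A_n$ | $u$ |
| bound 2, $n\equiv2\pmod4$ | $\sum_{i\in B}x_i-\sum_{i\notin B}x_i+D_B-D_{\bar B}$ | $A_B\times A_{\bar B}$ | $-u$ |
| all other cases | $1+D_B+D_{\bar B}$ | $A_B\times A_{\bar B}$ | $u$ |

The neurons in the expansion of $u$ are indexed by the sets obtained by deleting one point from $B$ or from $\bar B$. The expansion is unique, and these sets determine $\{B,\bar B\}$. So $P$ preserves this partition. It is generated by $P\cap Y$ and, for even $n$, by $s$.

Add one neuron for each class in the orbit of $u$. This takes $2\Pi_n$ neurons in the first row and $4\Pi_n$ in the others. If $n\not\equiv2\pmod4$, or in the second row, (6) shows that $\mathcal A_{S_n}\tilde\sigma(u)$ is a nonzero antisymmetric output.

*The remaining case.* Let $n\equiv2\pmod4$ and $su=u$. Elements of $P$ that fix the point $n$ lie in $Y$ and are even. So $E=\mathcal A_{S_{n-1}}\tilde\sigma(u)$ is nonzero by (6). The odd permutation $s$ fixes $\tilde\sigma(u)$, so $\mathcal A_{S_n}E=0$. Thus $E$ is antisymmetric under $S_{n-1}$ but not under $S_n$.

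The only groups containing $A_{n-1}$ are $A_{n-1}$, $S_{n-1}$, $A_n$ and $S_n$, so the stabilizer of $E$ is $A_{n-1}$. Since $E(0)=0$, this is also the stabilizer of the class of $1+E$. Add the $2n$ neurons in its orbit. By (6), the output $\mathcal A_{S_n}\tilde\sigma(1+E)$ is nonzero.

In the networks for bound 3, the group permutes the pre-activations of each layer without signs. Uniqueness of expansions makes the weights equivariant, so these networks are layerwise. □

### A.4 Proof of Theorem 3.1

After rescaling, $\sigma(t)=t$ for $t\ge0$ and $\sigma(t)=\lambda(e^t-1)$ for $t\le0$, where $\lambda=0$ for ReLU. Put $M=\binom n2$, and call $x$ *separated* if $|x_i-x_j|\ge1$ for all $i\ne j$.

*First layer.* The bounded function
$$\psi(t)=\frac{e\,(\sigma(t)-\sigma(t-1))-(\sigma(t+1)-\sigma(t))}{e-1}$$
equals $0$ for $t\le-1$ and $1$ for $t\ge1$. So $J(x)=\sum_{i<j}\psi(x_i-x_j)$ is bounded, and it counts the inversions of a separated $x$.

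The function $\max(0,2-|t|)$ is a combination of three ReLUs, and $\sigma(Kt)/K$ converges uniformly to ReLU. After symmetrizing, we obtain an even function $\zeta$, computed by six neurons, that is uniformly within $1/(3M)$ of it.

The function $Q(x)=\sum_{i<j}\zeta(x_i-x_j)$ is symmetric. It is at least $2/3$ when $x$ is not separated, and at most $1/3$ at $x^0=(2,4,\dots,2n)$.

*Second layer.* Define
$$\mu(X)=(X-1)^2X^{M^2}\prod_{i=1}^M(X^i-1)^2,\qquad c(X,Z)=\mu(X)\sum_{k=0}^M(-1)^k\prod_{\substack{0\le j\le M\\ j\ne k}}\frac{Z-X^j}{X^k-X^j}.$$
Every denominator $\prod_{j\neq k}(X^k-X^j)$ divides $\mu(X)/(X-1)^2$. Hence $c=\sum c_{ab}X^aZ^b$ is a polynomial divisible by $(X-1)^2$, with $O(M^3)$ monomials. By construction, $c(X,X^k)=(-1)^k\mu(X)$ for $0\le k\le M$.

Write $\mu=\sum\mu_aX^a$. Since $\sigma$ is uncoupling, there is a $t_0$ with $\sum_a\mu_a\sigma(a+t_0)\ne0$. For a large constant $R$, put
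$$y(x)=t_0+R\,(Q(x)-Q(x^0)),\qquad f(x)=\sum_{a,b}c_{ab}\,\sigma\big(a+bJ(x)+y(x)\big).$$
If $x$ is not separated, then $y(x)\ge t_0+R/3$, so all arguments of $\sigma$ are positive. Divisibility by $(X-1)^2$ gives $\sum_ac_{ab}=\sum_aac_{ab}=0$ for every $b$. Therefore $f(x)=0$.

If $x$ is separated, then
$$f(x)=(-1)^{J(x)}\sum_a\mu_a\,\sigma(a+y(x)).$$
Since $y$ is symmetric, $f$ is antisymmetric. Finally, $f(x^0)\ne0$. □

## B PROOFS OF DEEP UNCOUPLING AND WEIGHT TYING

It suffices to prove Proposition 1.3 for a single input $t$. Indeed, the pre-activations are analytic, so finitely many of them remain nonconstant and inequivalent on the line through two generic points.

### B.1 GELU

Put $\mathcal E(t)=\int_0^te^{-s^2/2}\,ds$, so that $\tilde\sigma(t)=t\,\mathcal E(t)/\sqrt{2\pi}$.

**Lemma B.1.** *Let $u_1,\dots,u_N$, with $N\geq1$, be nonconstant entire functions with distinct squares, and let $y_i=\mathcal E(u_i)$. Then $\mathbb C(u_1,y_1,\dots,u_N,y_N)$ has transcendence degree at least $N+1$ over $\mathbb C$.*

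*Proof.* Let $\mathcal M$ be the field of meromorphic functions on $\mathbb C$, and let $\Omega$ be its space of Kähler differentials over $\mathbb C$. Elements of $\mathcal M$ are algebraically independent exactly when their differentials are linearly independent over $\mathcal M$.

We use the following lemma of Ax (1971), in the form given by Rosenlicht (1976). If $c_1,\dots,c_q\in\mathbb C$ are linearly independent over $\mathbb Q$ and $\sum c_j\,dw_j/w_j+dv=0$ in $\Omega$, then all $w_j$ are constant.

*Invariant forms.* Let $\iota$ be contraction with $d/dt$, so that $\iota(a\,db)=ab'$, and let $\mathcal L=\iota d+d\iota$. Forms killed by $\mathcal L$ that are independent over $\mathbb C$ are independent over $\mathcal M$. To see this, apply $\mathcal L$ to a shortest relation with one coefficient equal to $1$.

Put
$$e_i=e^{-u_i^2/2},\qquad\eta_i=\frac{de_i}{e_i}+u_i\,du_i,\qquad\theta_i=dy_i-e_i\,du_i-y_i\eta_i.$$
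Then $\iota\eta_i=\iota\theta_i=0$, $d\eta_i=0$ and $d\theta_i=\eta_i\wedge\theta_i$. So $\mathcal L$ kills all these forms.

Let $V$ be the complex span of the $\eta_i$, and let $r$ be the rank over $\mathbb Q$ of the $u_i^2$ modulo constants. Given a relation $\sum a_i\eta_i=0$, write $a_i=\sum_jm_{ij}c_j$ with integers $m_{ij}$ and rationally independent $c_j$. Ax's lemma shows that each $\prod_ie_i^{m_{ij}}$ is constant, and hence so is each $\sum_im_{ij}u_i^2$. In particular, $\dim V\ge r$ and $\eta_i\ne0$. Also, $\eta_i=\eta_j$ forces $u_i^2-u_j^2$ to be constant.

*The $\theta_i$ are independent modulo $V$.* Suppose instead that $\sum_{i\in I}a_i\theta_i=\eta\in V$ is a shortest relation over $\mathbb C$, with $1\in I$. Apply $d$ and subtract the product of the relation with $\eta_1$. This gives
$$\sum_{i\in I\setminus\{1\}}a_i(\eta_i-\eta_1)\wedge\theta_i=-\eta_1\wedge\eta.$$
The $\theta_i$ appearing here are independent modulo $V$. Hence $\eta_i=\eta_1$ for all $i\in I$, and $\eta=b\eta_1$ for some $b\in\mathbb C$. Thus $u_i^2=u_1^2+\gamma_i$ and $e_i=k_ie_1$ for constants $\gamma_i,k_i$, where $k_1=1$ and $\gamma_i\ne0$ for $i\ne1$.

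For $Z=(b+\sum_{i\in I} a_iy_i)/e_1$, the relation becomes
$$dZ-Zu_1\,du_1=\sum_{i\in I}a_ik_i\,du_i.$$
So $dZ\in\mathcal M\,du_1$, and $Z$ is algebraic over $\mathbb C(u_1)$. Take the normalized trace to $\mathbb C(u_1)$ from a finite extension containing $Z$ and these $u_i$. It commutes with $d/du_1$, and it kills $u_i=\pm\sqrt{u_1^2+\gamma_i}$ for $i\ne1$. We obtain a rational function $R$ with
$$R'(z)-zR(z)=a_1\ne0.$$
A pole of $R$ would give a pole on the left, and a nonzero polynomial $R$ would give positive degree. This is a contradiction.

*Counting.* Since $\iota\,du_1\ne0$, the form $du_1$, the $\theta_i$ and a basis of $V$ are independent over $\mathcal M$. So the field generated by all $u_i,y_i,e_i$ has transcendence degree at least $N+r+1$. The $e_i$ contribute at most $r$. □

Now take nonconstant, pairwise inequivalent elements of $\mathcal F$. Concatenate networks computing them, delete constant neurons and merge equivalent ones. Up to sign, the given functions then occur in a list $u_1,\dots,u_N$ as in Lemma B.1, with $u_i\in\mathbb C[t,y_1,\dots,y_{i-1}]$.

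By the lemma, $t,y_1,\dots,y_N$ are algebraically independent. In a nontrivial combination $\sum a_iu_iy_i$, let $j$ be the last index with $a_j\ne0$. The coefficient of $y_j$ is $a_ju_j\ne0$, so the combination is not affine. Hence GELU is deeply uncoupling.

### B.2 SiLU, Tanh, Sigmoid and Exp

We use the following case of Theorem 3 of Ax (1971). If $r\ge1$ real analytic functions $g_1,\dots,g_r$ on $\mathbb R$ are rationally independent modulo constants, then $\mathbb R(g_1,e^{g_1},\dots,g_r,e^{g_r})$ has transcendence degree at least $r+1$ over $\mathbb R$.

Let $\mathcal F_{-1}=\mathbb R$, and let $\mathcal F_0$ be the affine functions. Put $\mathcal F_\ell=\mathcal F_0+\operatorname{span}\tilde\sigma(\mathcal F_{\ell-1})$ and $K_\ell=\mathbb R(t,e^w:w\in\mathcal F_{\ell-1})$. Since $\tilde\sigma(u)\in\mathbb R(u,e^u)$, induction gives $\mathcal F_\ell\subseteq K_\ell$.

**Lemma B.2.** *If $g_1,\dots,g_r\in\mathcal F_\ell$ are rationally independent modulo $\mathcal F_{\ell-1}$, then $e^{g_1},\dots,e^{g_r}$ are algebraically independent over $K_\ell$.*

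*Proof.* A relation would have coefficients in $K_W=\mathbb R(t,e^w:w\in W)$ for a finite set $W\subset\mathcal F_{\ell-1}$. Descending through the levels, enlarge $W$ by finitely many elements so that $K_W$ contains $W$ and all $g_j$.

Let $q$ be the rational rank of $W$ modulo constants. Then $K_W$ has transcendence degree at most $q+1$. By Ax's theorem, adjoining the $e^{g_j}$ gives degree at least $q+r+1$. So there is no relation. □

We prove deep uncoupling for families in $\mathcal F_\ell$ by induction, the case $\ell=-1$ being empty. Suppose that $\sum a_i\tilde\sigma(u_i)$ is affine, and let $I=\{i:u_i\notin\mathcal F_{\ell-1}\}$. It suffices to show that $a_i=0$ for $i\in I$. We have
$$\sum_{i\in I}a_i\tilde\sigma(u_i)=k\in K_\ell.\tag{7}$$
Choose $g_1,\dots,g_r$ representing a basis of the free abelian group generated by these $u_i$ in $\mathcal F_\ell/\mathcal F_{\ell-1}$. Write $u_i=m_i\cdot g+w_i$ with $m_i\in\mathbb Z^r\setminus\{0\}$ and $w_i\in\mathcal F_{\ell-1}$. By Lemma B.2, (7) remains valid when the $e^{g_j}$ are replaced by indeterminates.

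For Exp, comparing monomials gives $\sum_{m_i=m}a_ie^{w_i}=0$ for each $m$. The $w_i$ in such a sum are pairwise inequivalent, so at most one is constant. The induction hypothesis gives $a_i=0$ for the nonconstant ones, and then the remaining coefficient vanishes too.

For the other three activations, $\tilde\sigma(u)=\alpha(u)\tanh(\nu u)$, where $\nu\in\{1/2,1\}$ and $\alpha(u)$ is $1$, $1/2$ or $u/2$. Each $\alpha(u_i)$ is a nonzero element of $K_\ell$. Evaluate the coefficients of the identity at a generic real point $t_0$, and substitute $e^{\xi_j}$ for the indeterminates. This gives
$$\sum_{i\in I}a_i\,\alpha(u_i(t_0))\tanh\big(\nu(m_i\cdot\xi+w_i(t_0))\big)=k(t_0)\qquad\text{for all }\xi\in\mathbb R^r.$$
For generic $t_0$, the factors $\alpha(u_i(t_0))$ are nonzero and the pairs $(m_i,w_i(t_0))$ are distinct up to sign. Since Tanh is uncoupling, all $a_i$ vanish. This completes the proof of Proposition 1.3. □

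### B.3 Proof of Proposition 1.4

Every $F\in\mathcal F$ is an affine function plus a combination of outputs of nonconstant, pairwise inequivalent neurons. By deep uncoupling, the set $\operatorname{supp}F$ of classes with nonzero coefficient depends only on $F$. Consequently $\operatorname{supp}(gF)=g\operatorname{supp}F$, and $\operatorname{supp}(\alpha F+\beta)=\operatorname{supp}F$ for $\alpha\ne0$.

In the given network, absorb constant neurons into the biases and merge equivalent neurons, keeping the earliest. Then delete every neuron that has no path of nonzero weights to the output $f$.

The classes of the remaining neurons form the smallest set that contains $\operatorname{supp}f$ and that contains $\operatorname{supp}u$ whenever it contains the class of $u$. Since $gf=\pm f$, this set is stable under $S_n$. The pruned network is therefore tied. □
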